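# Minimax Regret from Exact Penalty Values Alone: The Euclidean Penalty Can Erase All Smoothness Beyond Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact penalty Bayesian optimization (EPBO) bounds the regret of a single penalty function, but it measures the objective and every constraint separately. We study how much of such a guarantee survives when only noisy penalty values are measured. The unknown functions lie in a ball of a Matérn ($\nu>2$) or squared exponential reproducing kernel Hilbert space on $[0,1]^d$. For the Euclidean penalty with more than $d$ constraints, at most $d$ of them equalities, we prove that the minimax regret is $T^{(d+2)/(d+4)}$ up to logarithms, however smooth the kernel. The hard problems have a penalty weight close to the exactness threshold. For Matérn kernels this is necessary: a known relative margin $\tau$ restores the unconstrained rate up to logarithms and a power of $1/\tau$, and some such power is unavoidable. For the $\ell_1$ penalty of EPBO and the squared exponential kernel, we show that the exponent of $\log T$ must grow with the number of inequality constraints.

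*Keywords:* Bayesian optimization; Exact penalty functions; Minimax lower bounds.

## 1. INTRODUCTION

Tuning a controller or calibrating a simulator often means optimizing an unknown objective, under unknown constraints, from a limited number of noisy experiments. An exact penalty function turns such a problem into an unconstrained one by adding a multiple of a norm of the constraint violation (Di Pillo and Grippo, 1989). The choice of norm affects how large the weight must be, but not whether an exact weight exists.

Lu and Paulson (2022) used the $\ell_1$ penalty to define a regret for constrained Bayesian optimization (BO). Under Gaussian process priors with the squared exponential (SE) kernel on a finite domain, their EPBO algorithm has regret of order $\sqrt T(\log T)^{(d+1)/2}$, up to dimension-independent logarithms. Since this guarantee concerns only the penalty function, one may hope to obtain it by measuring only that function.

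There are thus two kinds of feedback, which we call *separate* and *penalty* feedback. With separate feedback, every function is measured, and the norm has no effect on the known rates. For example, on balls of the SE reproducing kernel Hilbert space (RKHS), the bounds of Xu et al. (2023) give regret $O(\sqrt T(\log T)^{d+1})$ for any norm and any fixed number of constraints. With penalty feedback, an experiment returns one score. Optimizing such a score is a common baseline (Yu et al., 2026), and Astudillo and Frazier (2019) showed empirically that discarding the components of a composite objective can be costly. The published theory known to us leaves a wide gap here. Lipschitz bandit algorithms attain the exponent $(d+1)/(d+2)$ (Kleinberg et al., 2008), while unconstrained lower bounds give only $(\nu+d)/(2\nu+d)$ for Matérn kernels and $1/2$ for SE (Scarlett et al., 2017).

In this paper, we close this gap for the Euclidean penalty with more than $d$ constraints, at most $d$ of them equalities. The exponent is $(d+2)/(d+4)$ for SE and for every Matérn kernel with $\nu>2$. The reason can be seen in the problem

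$$f=-|x-z|^2-r^2,\qquad h=2r(x-z),\qquad g=|x-z|^2-r^2 .$$

By the identity underlying stereographic projection, its Euclidean penalty with unit weight is

$$f+\sqrt{|h|^2+(g^+)^2}=-\big((r-|x-z|)^+\big)^2 .$$

Every component is a polynomial that reveals the solution $z$ from far away, yet the penalty vanishes outside a ball of radius $r$. We then examine the roles of the norm, the weight and the inequality constraint in this example. Lastly, we show that even the $\ell_1$ penalty cannot retain the logarithmic exponent available under separate feedback once there are enough inequality constraints.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $v^\pm$ for element-wise positive and negative parts. Constants $C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on the kernel and the parameters $d,p,m,q,\rho,B,\sigma$ introduced below. The symbol $\tilde O$ also hides a factor $(\log T)^C$. Every statement is for sufficiently large $T$.

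## 2. PROBLEM FORMULATION

We consider

$$f^\star=\min_{x\in\Omega}\{f(x):\ h(x)=0,\ g(x)\le0\},\tag{1}$$

with $p$ equalities and $m$ inequalities. Put $c=(h,g)$ and $n=p+m$. For fixed $\rho>0$ and $q\in[1,\infty]$, the penalty function is

$$P=f+\rho\,\psi(c),\qquad \psi(c)=\|(h,g^+)\|_q=\max_{\lambda\in\Lambda}\lambda^\top c .\tag{2}$$

Here $\Lambda$ is the part of the dual unit ball on which the last $m$ coordinates are non-negative. EPBO uses $q=1$. The following assumptions hold throughout.

**Assumption 1.** $\Omega=[0,1]^d$ and (1) is feasible.

**Assumption 2.** The functions $f,c_1,\dots,c_n$ have RKHS norm at most $B$. The kernel has unit variance and length scale $\ell_0$, and is either Matérn with smoothness $\nu>2$ or SE. We write $\nu=\infty$ for SE and read exponents as limits.

**Assumption 3.** A query $x_t\in\Omega$ returns only $y_t=P(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

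Algorithms may be randomized and know $T$ and all the fixed parameters. The penalty-based regret of Lu and Paulson (2022) is

$$R_T=\sum_{t=1}^T\big(P(x_t)-f^\star\big).$$

We prove our upper bounds with $P_{\min}=\min_\Omega P\le f^\star$ in place of $f^\star$, which only strengthens them.

**Definition 1.** A problem is *regular* if (1) and $P$ have the same unique global minimizer, this point is interior to $\Omega$, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds there. A problem has *margin* $\tau\in(0,1]$ if

$$P(x)-f^\star\ge\tau\rho\,\psi(c(x))\quad\text{for all }x\in\Omega .\tag{3}$$

Regular problems satisfy the exactness and qualification hypotheses of the EPBO convergence theorem. Condition (3) holds whenever the smaller weight $(1-\tau)\rho$ is still exact.

## 3. AN OPTIMISTIC ALGORITHM FOR PENALTY FEEDBACK

The algorithm in this section is used to show which features of our hard problems are necessary.

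### 3.1 Local polynomial models

**Lemma 1.** Let $v$ have RKHS norm at most $B$. If $\nu<\infty$, then on any cube of side $w$ in $\Omega$, $v$ is uniformly within $Cw^\nu$ of a polynomial of degree at most $k=\lfloor\nu\rfloor$. If $\nu=\infty$, then for every $k$, $v$ is within $C^{k+1}/\sqrt{(k+1)!}$ of a polynomial of degree at most $k$ on all of $\Omega$.

**Proof:** For $\nu<\infty$, extend $v$ to $H^{\nu+d/2}(\mathbb R^d)$ and split its Fourier transform at frequency $1/w$. By Cauchy–Schwarz, the high-frequency part is at most $Cw^\nu$, and the derivatives of order $k+1$ of the low-frequency part are at most $Cw^{\nu-k-1}$. For SE, the reproducing property bounds directional derivatives of order $j$ by $B\ell_0^{-j}\sqrt{(2j-1)!!}\le C^j\sqrt{j!}$. Taylor's theorem gives both claims. ■

Fix $\epsilon\in[1/T,1]$ and $\eta\in(0,1/4]$, and divide $\Omega$ into $N$ equal cubes. A *model* on a cube $Q$ is a tuple $\pi=(\pi_0,\dots,\pi_n)$ of polynomials of degree at most $k$, each bounded by $B+1$ in absolute value on $Q$. Set

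$$V_\pi=\rho\,\psi(\pi_1,\dots,\pi_n),\qquad M_\pi=\pi_0+V_\pi .$$

We use Lemma 1 to choose $N$ and $k$ so that each cube has a model $\pi^Q$ with

$$|f-\pi_0^Q|+\rho\sum_{i=1}^n|c_i-\pi_i^Q|\le\eta\epsilon\quad\text{on }Q.\tag{4}$$

### 3.2 The algorithm

**Algorithm 1.** The inputs are $\epsilon$, $\eta$ and $\tau\in[0,1]$, where $\tau=0$ means that no margin is assumed. Initially, $\mathcal C_Q$ contains all models on $Q$. Let $b_j=\sigma\sqrt{6\log T/j}$. Repeat the following *epoch* until the budget is spent.

1. Choose $Q$, $\pi\in\mathcal C_Q$ and $x\in Q$ to minimize $M_\pi(x)$. If no model remains, query arbitrarily from now on.
2. Query $x$ repeatedly. After $j$ queries with mean $\bar y_j$, put $\Delta=\bar y_j-M_\pi(x)$. Stop as soon as $b_j\le\eta\max\{\Delta,\epsilon\}$.
3. If $\Delta\le\epsilon$, spend the remaining budget at $x$. Otherwise, delete from $\mathcal C_Q$ every $\pi'$ for which $|M_{\pi'}(x)-\bar y_j|>2\eta\Delta$ or $\tau V_{\pi'}(x)>2\Delta$.

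*Remark 1.* The sets $\mathcal C_Q$ remain compact, so the minimum in step 1 exists. We study the number of experiments and make no claim of computational efficiency.

## 4. ESTABLISHING THE LIMITS OF PENALTY-BASED REGRET BOUNDS

### 4.1 The minimax rate for curved penalties

**Theorem 1.** In each case below, every algorithm incurs the stated regret on some regular problem.

(a) If $q=2$, $p\le d$, $m\ge1$ and $d_0=\min\{d,p+m-1\}\ge1$, then
$$\mathbb E R_T\gtrsim T^{(d_0+2)/(d_0+4)}.$$

(b) If $1<q<\infty$, $p=0$, $m\ge2$ and $d_0=\min\{d,4,\lfloor m/2\rfloor\}$, then
$$\mathbb E R_T\gtrsim T^{(d_0+2)/(d_0+4)}/\sqrt{\log T}.$$

**Proof:** See Sections 5.2 and 5.3. ■

For the matching upper bound, we run a convex bandit algorithm in each cube and select among the cubes optimistically. This two-level design follows Liu et al. (2021). We use the following result of Agarwal et al. (2013). For a convex 1-Lipschitz function on the unit cube with sub-Gaussian noise, there is an algorithm whose regret at horizon $j$ is at most $C\sqrt j(\log j)^C$ with probability at least $1-1/j$.

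**Theorem 2.** For all $q$, $p$ and $m$, there is an algorithm with $\mathbb E R_T\le\tilde O(T^{(d+2)/(d+4)})$ on every problem.

**Proof:** Since $\nu>2$, the unknown functions have uniformly bounded derivatives up to order two. By (2), $P$ is Lipschitz, and $P+C_0|x-x_Q|^2$ is convex for a known $C_0$ and any point $x_Q$.

Use $N=w^{-d}$ cubes of side $w=1/\lceil T^{1/(d+4)}\rceil$ with centers $x_Q$, and put $j_0=w^{-2}$. In each cube, after rescaling, run the convex algorithm on $P+C_0|x-x_Q|^2$ with successive horizons $j_0,2j_0,4j_0,\dots$. The known quadratic term is added to the observations passed to it.

Let $Q^\star$ contain a minimizer of $P$. For a suitable $A=\tilde O(1)$, the following hold for all $j\le T$ with probability at least $1-2/j_0-1/T$:

- The first $j$ queries in $Q^\star$ have regret at most $A\sqrt{j+j_0}+C_0dw^2j$.
- In every cube, the sum of the first $j$ noise terms has absolute value at most $A\sqrt j$.

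Put $E(j)=2A\sqrt{j+j_0}+C_0dw^2j$. A cube with $j$ raw observations of mean $\bar y$ receives the index $\bar y-E(j)/j$, or $-\infty$ if $j=0$. Each query is given to a cube of smallest index.

On the event above, the index of $Q^\star$ never exceeds $P_{\min}$. Hence, if a cube $Q$ had $j_Q$ observations when it was last selected, its total regret is at most $2E(j_Q)+C$. Summing over cubes and including the failure event gives

$$\mathbb E R_T\lesssim A\big(\sqrt{NT}+N\sqrt{j_0}\big)+Tw^2=\tilde O\big(T^{(d+2)/(d+4)}\big).\qquad■$$

The minimax regret is therefore $T^{(d+2)/(d+4)}$, up to logarithms, whenever $q=2$ and $p\le d<p+m$. The same holds for every $1<q<\infty$ when $d\le4$, $p=0$ and $m\ge2d$.

### 4.2 The effect of the penalty weight

**Theorem 3.** (a) Let $q=2$ and $p\le d<p+m$. There is a constant $\tau_0>0$ such that, for $T^{-2/(d+4)}\le\tau\le\tau_0$, every algorithm has

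$$\mathbb E R_T\gtrsim T^{\frac{\nu+d}{2\nu+d}}\;\tau^{-\frac{d(\nu-2)}{2(2\nu+d)}}$$

on some regular problem with margin $\tau$. For SE, this bound is $\sqrt T\,\tau^{-d/4}$.

(b) Let $\nu<\infty$, and let $q,p,m$ be arbitrary. Given $\tau\in(0,1]$, Algorithm 1 can be tuned so that, on every problem with margin $\tau$,

$$\mathbb E R_T\lesssim T^{\frac{\nu+d}{2\nu+d}}\,(\tau^{-1}\log T)^{C}.$$

**Proof:** See Section 5.2 for (a) and Appendix A for (b). ■

Lu and Paulson (2022) observed faster convergence as $\rho$ decreased toward the threshold. Theorem 3 shows that, under Euclidean penalty feedback, a small margin is polynomially costly in the worst case. The proof of (b) also supplies a benchmark showing that this cost comes from the curvature of the norm.

**Proposition 1.** If $q\in\{1,\infty\}$ and $\nu<\infty$, Algorithm 1 can be tuned to have $\mathbb E R_T\le\tilde O(T^{(\nu+d)/(2\nu+d)})$ without any margin.

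**Proof:** See Appendix A. ■

An SE ball lies in a ball of every Matérn space. Thus, for SE with $p=0$ and $m\ge2$, Theorem 1(b) and Proposition 1 show that worst-case regret $T^{1/2+o(1)}$ is attainable if and only if $q\in\{1,\infty\}$.

### 4.3 Further limits for the squared exponential kernel

The next result shows that Theorem 1(a) needs its inequality constraint when $d\ge5$. Without one, the SE exponent stops at $3/4$.

**Theorem 4.** Let $\nu=\infty$, $q=2$, $m=0$ and $d_0=\min\{d,4\}$. There is an algorithm with $\mathbb E R_T\le\tilde O(T^{(d_0+2)/(d_0+4)})$ on every problem. If $p>d_0$, every algorithm has $\mathbb E R_T\gtrsim T^{(d_0+2)/(d_0+4)}/\sqrt{\log T}$ on some problem whose penalty is exact, but which need not satisfy MFCQ.

**Proof:** See Section 5.3 and Appendix A. ■

We finally turn to the penalty used by EPBO.

**Theorem 5.** Let $\nu=\infty$, $q=1$, $p=0$ and $m\ge1$. On some regular problem with margin $1$, any given algorithm has

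$$\mathbb E R_T\gtrsim\sqrt T\left(\frac{\log T}{(\log\log T)^2}\right)^{(m+1)d/2}.$$

**Proof:** See Section 5.4. ■

In particular, no bound of the EPBO form, with a power of $\log T$ independent of $m$, holds on RKHS balls under penalty feedback.

*Remark 2.* These are minimax statements over RKHS balls, and the hard problems depend on $T$. We make no claim about regret averaged over a Gaussian process prior.

## 5. ANALYTICAL EXAMPLES

### 5.1 Problem description

Every example hides the solution at a point $z$ drawn uniformly from $(0,1)^d$. The testing argument is standard; see, e.g., Scarlett et al. (2017).

**Lemma 2.** Suppose the problem indexed by $z$ has penalty $P_z$ with $\min P_z=f_z^\star=-\epsilon$, and

$$\sup_{x\in\Omega}\mathbb E_z\{P_z(x)^2\}\le\min\{\epsilon^2/16,\ \sigma^2/(4T)\}.\tag{5}$$

Then every algorithm has $\mathbb E R_T\ge T\epsilon/4$ for some $z$.

**Proof:** Let $\mathbb P$ be the joint law of $z$ and the run. Let $\mathbb P_0$ be this law when the observations are pure noise. Under $\mathbb P_0$, the queries are independent of $z$, so

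$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_{t=1}^T\frac{\mathbb E_0\{P_z(x_t)^2\}}{2\sigma^2}\le\frac18 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Markov's inequality gives $\mathbb P_0\{P_z(x_t)<-\epsilon/2\}\le1/4$. Under $\mathbb P$, each instantaneous regret is therefore at least $\epsilon/2$ with probability at least $1/2$, and it is never negative. ■

A *profile* in dimension $d_0\le d$ consists of polynomials $\hat f,\hat c$ of degree at most two on $\mathbb R^{d_0}$ such that $G=\hat f+\psi(\hat c)$ attains a negative global minimum $-\gamma$ at a feasible point $u^\star$. Unused inequality constraints are set to $-1$.

Let $a>0$ and $0<r\le\ell\le1$, with $\ell=1$ for SE. A profile generates the problems

$$f=a\phi\,\hat f(u),\qquad c=\frac a\rho\,\phi\,\hat c(u),\tag{6}$$

where

$$u=u^\star+\frac{(x-z)_{1:d_0}}r,\qquad \phi=\exp\Big(-\frac{|x-z|^2}{2\ell_0^2\ell^2}\Big).$$

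**Lemma 3.** The problems (6) have the following properties.

(i) The point $z$ is the unique minimizer of both (1) and $P_z$, with value $-a\gamma$. The problem is regular if the profile satisfies MFCQ at $u^\star$.

(ii) All RKHS norms are $\lesssim ar^{-2}\ell^{2-\nu}$, which is read as $ar^{-2}$ for SE.

(iii) $\mathbb E_z\{P_z(x)^2\}\le a^2r^{d_0}\int_{\|u-u^\star\|_\infty\le1/r}G(u)^2\,du$.

**Proof:** By homogeneity, $P_z=a\phi G(u)\ge-a\phi\gamma$. Now $z$ is feasible, $P_z(z)=-a\gamma$, and $\phi<1$ elsewhere. Multiplication by a positive smooth function preserves MFCQ at feasible points. This proves (i).

Each function in (6) is $a(\ell/r)^2$ times a linear combination, with bounded coefficients, of the functions $\phi\cdot((x-z)/\ell)^\alpha$ with multi-indices of order at most two. By scaling, their $H^{\nu+d/2}$ norms are $O(\ell^{-\nu})$. For SE, the standard orthonormal basis (Steinwart et al., 2006) gives, for every multi-index $\alpha$,

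$$\|\phi\cdot(x-z)^\alpha\|=\ell_0^{\alpha_1+\dots+\alpha_d}\sqrt{\alpha!}\,.\tag{7}$$

This proves (ii). Part (iii) follows from $\phi\le1$ and a change of variables. ■

### 5.2 The Euclidean penalty

Put $m_0=d_0-p+1\in\{1,\dots,m\}$ and $b=m_0^{-1/2}$. Let $O$ be an orthogonal $m_0\times m_0$ matrix with first column $b\mathbf 1$. Define

$$S=|u|^2+1,\qquad \hat f=-S,\qquad \hat h=2u_{1:p},\qquad \hat g=O\begin{pmatrix}|u|^2-1\\ 2u_{p+1:d_0}\end{pmatrix}.$$

Then $|(\hat h,\hat g)|=S$. With $V=|(\hat h,\hat g^+)|$ and $U=|\hat g^-|$, we have $V^2+U^2=S^2$ and $G=V-S\le0$. All components of $\hat g$ are positive for large $|u|$, so $G$ has compact support.

To find the minimum of $G$, note that

$$S-2=b\,\mathbf 1^\top\hat g\le V-bU,\qquad U\ge \frac{U^2}S=(S-V)\Big(1+\frac VS\Big).$$

Together these give $(S-V)(1+b+bV/S)\le2$. With $\gamma=2/(1+b)$, it follows that

$$G+\gamma\ \ge\ \frac2{1+b}-\frac2{1+b+bV/S}\ \ge\ \frac{bV}{3S}.\tag{8}$$

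The map $u\mapsto(\hat h,\hat g)/S$ is an inverse stereographic projection onto the unit sphere minus the point $(0,b\mathbf 1)$. It therefore equals $(0,-e_1)$ at some $u^\star$, where $e_1$ is the first coordinate vector. This point is feasible, and $S-2=-bS$ there, so $G(u^\star)=-\gamma$. Hence we have a profile.

The equalities are linear and independent, and the inequalities are convex. Also, $\hat h(0)=0$ and $\hat g(0)<0$. MFCQ thus holds at $u^\star$, with direction $-u^\star$.

**Proof of Theorem 1(a):** Take $\ell=1$, $r=T^{-1/(d_0+4)}$ and $a=c_0r^2$, with a small constant $c_0$. Lemma 3 gives Assumption 2, regularity, and

$$\mathbb E_z\{P_z(x)^2\}\lesssim a^2r^{d_0}=c_0^2/T .$$

Since $r\to0$, condition (5) holds with $\epsilon=a\gamma$. Lemma 2 gives $\mathbb E R_T\gtrsim Tr^2$. ■

**Proof of Theorem 3(a):** Here $d_0=d$. Since $S\lesssim1+|x-z|^2/r^2$, we have $\phi S\le C_1(\ell/r)^2$. Take $r=\ell\sqrt{3C_1\tau/b}$, which is at most $\ell$ for small $\tau_0$. By $G\le0$ and (8),

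$$P_z-f^\star\ge a(G+\gamma)\ge\frac{abV}{3S}\ge\tau a\phi V=\tau\rho\,\psi(c).$$

The problem therefore has margin $\tau$. Put $Z=T\tau^{(d+4)/2}\ge1$ and choose

$$\ell=Z^{-1/(2\nu+d)},\qquad a=c_0\tau Z^{-\nu/(2\nu+d)} .$$

By Lemma 3, the norms are $\lesssim c_0$ and $\mathbb E_z\{P_z(x)^2\}\lesssim a^2r^d\lesssim c_0^2/T$. For small $c_0$ and $\tau_0$, Assumption 2 and (5) hold. Lemma 2 gives $\mathbb E R_T\gtrsim Ta$, which is the stated bound. ■

### 5.3 Other norms and pure equality constraints

Suppose a profile has $d_0\le4$ and $|G(u)|\lesssim(1+|u|^2)^{-1}$. The integral in Lemma 3(iii) is then $O(\log(2/r))$. Taking $\ell=1$, $r=T^{-1/(d_0+4)}$ and $a=c_0r^2/\sqrt{\log T}$ in Lemmas 2 and 3 gives

$$\mathbb E R_T\gtrsim T^{(d_0+2)/(d_0+4)}/\sqrt{\log T}.$$

It remains to exhibit two such profiles.

**Proof of Theorem 1(b):** Let $\kappa=(q-1)/(2d_0)$. For $\beta\ge0$ and $i\le d_0$, define

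$$\hat f=-(|u|^2-\beta+\kappa),\qquad \hat g_{i,\pm}=(2d_0)^{-1/q}\,(|u|^2-\beta\pm u_i).$$

Then $A_\beta=\psi(\hat g)$ is the $q$-th power mean of the numbers $(|u|^2-\beta\pm u_i)^+$. Put $F_\beta=A_\beta-|u|^2+\beta=G+\kappa$. For large $|u|$, the odd terms of the binomial expansions cancel, so

$$A_\beta=(|u|^2-\beta)\left(1+\frac{\kappa|u|^2}{(|u|^2-\beta)^2}+O(|u|^{-4})\right).$$

Hence $G=O(|u|^{-2})$.

The strict power mean inequality gives $F_0(u)>0$ for $u\ne0$, and $F_0\to\kappa$ at infinity. With $\delta=1/(4d_0^{3/2})$, we can therefore fix $\beta$ with

$$0<\beta<\inf_{|u|\ge\delta}F_0(u)\le\kappa .$$

Minkowski's inequality gives $F_\beta\ge F_0$, while $F_\beta(0)=\beta$. Thus $G$ has a negative global minimum, attained in $|u|<\delta$.

On a ray $u=tv$ with $|v|=1$, the feasible points are those with $t\le t_0$, where $t_0^2+t_0\|v\|_\infty=\beta$. For $t_0<t<\delta$,

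$$A_\beta(tv)\ge\frac{(t-t_0)\|v\|_\infty}{2d_0}\ge2\delta(t-t_0)>t^2-t_0^2 .$$

Hence $G(tv)>G(t_0v)$, so every minimizer is feasible. The constraints are convex and negative at the origin, which gives MFCQ. ■

**Proof of the lower bound in Theorem 4:** Take $\hat f=-(|u|^2+2)$ and $\hat h=(|u|^2,2u)$, with any unused equalities set to zero. Then

$$G(u)=-\frac4{|u|^2+2+\sqrt{|u|^4+4|u|^2}} .$$

This function has the required decay and is minimized at the feasible point $u=0$. ■

### 5.4 The $\ell_1$ penalty

In this example, each constraint conceals most of the well left by the previous ones.

**Proof of Theorem 5:** Put $A=(m+1)d$, $k=\lfloor c_1\log T/\log\log T\rfloor$ and $\sqrt\theta=A(\log k)/k$. With $\mathsf T_k$ the Chebyshev polynomial, define

$$\chi(s)=\mathsf T_k\Big(\frac{1+\theta-2s}{1-\theta}\Big)^2\Big/\,\mathsf T_k\Big(\frac{1+\theta}{1-\theta}\Big)^2 .$$

Then $\omega:=\chi(\theta)=\chi(1)\le4e^{-4k\sqrt\theta}=4k^{-4A}$. The function $\chi$ decreases from $1$ to $\omega$ on $[0,\theta]$, is at most $\omega$ on $[\theta,1]$, and increases on $[1,\infty)$.

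Let $\chi_i=\chi(|x-z|^2/(d\theta^i))$ for $i=0,\dots,m$. The arguments form a geometric sequence with at most one term in $[\theta,1)$. The sequence $\chi_i$ is therefore first non-increasing and then non-decreasing, which gives

$$\sum_{i=1}^m(\chi_{i-1}-\chi_i)^+=\chi_0-\min_i\chi_i .\tag{9}$$

With $\phi$ as in (6) and $\ell=1$, define

$$f=-\epsilon\phi\chi_0,\qquad g_i=\frac\epsilon\rho\,\phi\,\Big(\chi_{i-1}-\chi_i-\frac\omega m\Big).$$

Since $\chi_0\le1$ on $\Omega$, the point $z$ is the unique minimizer of $f$, with value $-\epsilon$. It is strictly feasible. The problem is thus regular and has margin $1$.

By (9),

$$-\epsilon\min\{1,\ \omega+\min_i\chi_i\}\le P_z\le0 .$$

If $|x-z|^2\ge d\theta^{m+1}$, one of the arguments lies in $[\theta,1]$, so $|P_z(x)|\le2\epsilon\omega$. Consequently,

$$\mathbb E_z\{P_z(x)^2\}\lesssim\epsilon^2(\theta^{A/2}+\omega^2)\lesssim\epsilon^2\big((\log k)/k\big)^A .$$

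Condition (5) holds for $\epsilon=c_0T^{-1/2}(k/\log k)^{A/2}$ with $c_0$ small.

It remains to check the norms. We have $\chi(s)=\prod_{j=1}^k(1-s/s_j)^2$ with $s_j\in(\theta,1)$, and $\theta\ge k^{-2}$. As a polynomial in $x-z$, each $\chi_i$ has degree $4k$, and its absolute coefficients sum to at most $(2k^{2m+2})^{2k}$. By (7), all norms are at most $\epsilon\exp(Ck\log k)$. For small $c_1$, this is at most $\epsilon T^{1/4}\le B$. Lemma 2 completes the proof. ■

## 6. CONCLUSIONS AND FUTURE WORK

Separate measurement of the constraints is essential to worst-case guarantees of the EPBO type. With penalty values alone and $p\le d<p+m$, the Euclidean penalty has minimax exponent $(d+2)/(d+4)$ for every kernel considered here. For Matérn kernels, a known margin above the exactness threshold restores the unconstrained exponent at a cost polynomial in the inverse margin. For the SE kernel, the $\ell_1$ penalty costs a power of $\log T$ that grows with the number of inequalities.

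We have not matched the powers of $\tau$ in Theorem 3, nor given an upper bound matching Theorem 5. The exact rates for Euclidean penalties with few constraints, and for other curved norms when $d\ge5$, also remain open.

## Appendix A. PROOFS OF THE BOUNDS FOR ALGORITHM 1

### A.1 Preliminary lemmas

We count the mistakes of optimistic models, in the spirit of the eluder dimension of Russo and Van Roy (2013). A *chain* is a sequence of points $x_t$ and models $\pi_t$ in one cube, now indexed by position in the sequence, such that for some $\Gamma\ge\epsilon/2$, all $t$, and all $s<t$,

$$P(x_t)-M_t(x_t)\ge\Gamma,\qquad |P(x_s)-M_t(x_s)|\le8\eta\Gamma,\qquad \tau V_t(x_s)\le6\Gamma .\tag{A.1}$$

Here $M_t=M_{\pi_t}$ and $V_t=V_{\pi_t}$.

**Lemma 4.** Suppose that $\tau=0$ or that the problem has margin $\tau$. If every chain has length at most $L\ge1$, then Algorithm 1 satisfies

$$\mathbb E R_T\lesssim T\epsilon+\frac{NL\log^2T}{\eta^2\epsilon}.$$

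**Proof:** With probability at least $1-2/T$, every block of $j$ consecutive noise terms has mean at most $b_j$ in absolute value. The complementary event contributes $O(1)$ to the expected regret, so assume this bound holds.

We first show by induction that no model $\pi^Q$ from (4) is deleted. While these models survive, step 1 gives $M_\pi(x)\le P_{\min}+\eta\epsilon$. With $\delta=P(x)-M_\pi(x)$, each query at $x$ then has regret at most $\delta+\eta\epsilon$. If the epoch ends in a deletion step, then $\Delta>\epsilon$ and $|\delta-\Delta|\le b_j\le\eta\Delta$. Hence $|M_{\pi^Q}(x)-\bar y_j|\le2\eta\Delta$. When $\tau>0$, (3) and (4) also give

$$\tau V_{\pi^Q}(x)\le\delta+2\eta\epsilon\le(1+3\eta)\Delta\le2\Delta .$$

Thus $\pi^Q$ survives both tests.

Put $\bar\delta=\max\{\delta/2,\epsilon\}$. Step 2 stops no later than the first $j$ with $b_j\le\eta\bar\delta$. Its regret is therefore at most

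$$3\bar\delta\Big(1+\frac{6\sigma^2\log T}{\eta^2\bar\delta^2}\Big)\lesssim\frac{\log T}{\eta^2\epsilon}.$$

If step 3 commits to $x$, each remaining query has regret at most $(1+2\eta)\epsilon$.

Every epoch except possibly the last ends in a deletion step, and then $\delta\ge3\Delta/4>\epsilon/2$. Group these epochs by cube and by the interval $[\Gamma,2\Gamma)$ containing $\delta$, where $\Gamma\in\{\epsilon/2,\epsilon,2\epsilon,\dots\}$. There are $O(N\log T)$ groups. Within a group, $\Delta\le8\Gamma/3$. Every later model on that cube is within $3\eta\Delta$ of $P$ at $x$ and satisfies $\tau V(x)\le2\Delta$. Each group is thus a chain. ■

**Lemma 5.** Let $\mathcal V$ be a linear space of bounded functions of dimension at most $D$, and let $A\ge1$ and $\theta>0$. Suppose the points $x_1,\dots,x_K$ have the following property: for all $s<t$, some $v\in\mathcal V$ satisfies

$$\|v\|_\infty\le A,\qquad \max_{i<t}|v(x_i)|\le1,\qquad |v(x_t)-v(x_s)|\ge\theta .$$

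Then $K\le(1+D\log_2A)\big(1+(1+4D/\theta)^D\big)$. If $\theta>4D$, then $K\le2(1+D\log_2A)$.

**Proof:** Let $\mathcal U_t\subset\mathcal V$ be the symmetric convex body defined by the first two conditions. These bodies decrease with $t$ and lie between the sup-norm balls of radii $1$ and $A$.

Divide the sequence into consecutive stages. A stage starting at $t_0$ ends at the first $t\ge t_0$ for which $W:=\max_{v\in\mathcal U_{t_0}}|v(x_t)|>2D$. By Brunn–Minkowski, the central section $\{v(x_t)=0\}$ of $\mathcal U_{t_0}$ is the largest among its parallel sections. The body also contains two cones over this section with apexes at levels $\pm W$. Hence the slab $|v(x_t)|\le1$ contains at most a fraction $D/W<1/2$ of its volume. Each completed stage thus halves the volume, so there are at most $1+D\log_2A$ stages.

Give $\mathcal V^*$ the norm dual to $\mathcal U_{t_0}$. Within a stage, all evaluation functionals except possibly the last have norm at most $2D$. They are $\theta$-separated, because $\mathcal U_t\subset\mathcal U_{t_0}$. A volume comparison bounds their number by $(1+4D/\theta)^D$, and there is at most one if $\theta>4D$. ■

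Say that a subset of $\mathbb R^d$ has *complexity* $E$ if membership is determined by the signs of polynomials whose degrees sum to at most $E$. We use Theorem 1.3 of Tidor and Yu (2024) with uniformity one. It states that, for $E\ge1$ and $\alpha\in(0,1)$, every finite $X\subset\mathbb R^d$ has a partition into $O_d((E/\alpha)^d)$ parts with the following property. For every set $Y$ of complexity $E$, the parts meeting both $Y$ and its complement contain at most $\alpha|X|$ points in total.

The next lemma follows the Ramsey argument of Alon et al. (2005).

**Lemma 6.** Let $x_1,\dots,x_L\in\mathbb R^d$ be distinct. For each $t$, let $Y_{t,1},\dots,Y_{t,J}$ partition $\mathbb R^d$ into sets of complexity $E$. Give the pair $s<t$ the color $j$ for which $x_s\in Y_{t,j}$. If every monochromatic set of indices has size at most $K$, then $L\le K^{C(d,J,E)}$.

**Proof:** Let $I$ be a set of at least two indices. Split it into an earlier part $I_1$ and a later part $I_2$, each of size at least $|I|/3$. Partition the points of $I_1$ as above, with $\alpha=1/(4J)$, into at most $H=H(d,J,E)$ parts.

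Fix $t\in I_2$. Parts split by some $Y_{t,j}$ contain at most $|I_1|/4$ points. Parts smaller than $|I_1|/(2H)$ contain at most $|I_1|/2$ points. Hence some part of size at least $|I_1|/(2H)$ lies in a single $Y_{t,j}$. At least $|I_2|/(HJ)$ indices $t$ share the same such part and color. We obtain disjoint sets $I',I''\subset I$, each of size at least $|I|/(6HJ)$, whose cross pairs all have one color.

Let $\Pi(I)$ be the product, over the colors, of the largest size of a subset of $I$ that is monochromatic in that color. Singletons count for every color. In the color of the cross pairs, monochromatic subsets of $I'$ and $I''$ can be joined, so $\Pi(I)\ge\Pi(I')+\Pi(I'')$. Induction gives $\Pi(I)\ge|I|^{1/\log_2(6HJ)}$. The claim follows from $\Pi(I)\le K^J$. ■

### A.2 Complete proofs

**Proof of Theorem 3(b):** Take $\eta=1/16$, $\epsilon=T^{-\nu/(2\nu+d)}$ and $k=\lfloor\nu\rfloor$. By Lemma 1, $N\lesssim\epsilon^{-d/\nu}$ cubes suffice. By Lemma 4, it is enough to show that chains have length $\lesssim(\tau^{-1}\log T)^C$.

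The points of a chain are distinct by (A.1). Color the pair $s<t$ by the set of inequality indices $i$ with $\pi_{t,i}(x_s)\ge0$, and consider a monochromatic subchain. Let $I$ consist of the equality indices and the indices in its color. Let $M_t^I$ be the model penalty with all other constraints removed. Then $M_t^I\le M_t$, with equality at the earlier points of the subchain.

For fixed $t$, consider

$$v_0=P-\pi_{t,0},\qquad v_i=\rho\,\pi_{t,i}\quad(i\in I).$$

These functions are bounded by a constant. They lie in the span $\mathcal V$ of $P$ and the polynomials of degree at most $k$ on the cube, which has bounded dimension. At every earlier point, (A.1) gives $|v_i|\le V_t\le6\Gamma/\tau$ for $i\in I$, and $|v_0|\le|P-M_t|+V_t\le7\Gamma/\tau$.

The difference $P-M_t^I$ is a 1-Lipschitz function of $(v_0,(v_i)_{i\in I})$ in the $\ell_1$ norm. It is at least $\Gamma$ at $x_t$ and at most $\Gamma/2$ at each earlier $x_s$. For each such $s$, one of these functions therefore changes by at least $\Gamma/(2(n+1))$ between $x_s$ and $x_t$.

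After division by $7\Gamma/\tau$, Lemma 5 applies with $\theta=\tau/(14(n+1))$ and $A=C/\epsilon$. Monochromatic subchains thus have length $\lesssim\tau^{-C}\log T$. Lemma 6, with $J=2^m$ and bounded $E$, gives the required bound. ■

**Proof of Proposition 1:** Use the same parameters with $\tau=0$. Now $\Lambda$ is a polytope, so $M_t$ is the maximum of a fixed number of polynomials $F_{t,j}$ of degree at most $k$. Color the pair $s<t$ by the first $j$ attaining this maximum at $x_s$.

On a subchain of color $j$, the function $v=2(P-F_{t,j})/\Gamma$ is at least $2$ at $x_t$ and at most $1$ in absolute value at earlier points. Lemma 5, with $\theta=1$ and $A=C/\epsilon$, bounds the length of the subchain by $O(\log T)$. Lemmas 6 and 4 complete the proof. ■

**Proof of the upper bound in Theorem 4:** In view of Theorem 2, it suffices to attain $\tilde O(T^{3/4})$. Take $\tau=0$, $N=1$, $k=\lceil\log T\rceil$ and $\epsilon=T^{-1/4}$. Since $m=0$ and $q=2$, the function $V_t^2$ is a polynomial of degree at most $2k$. Hence the uniformly bounded functions

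$$W_t=(P-\pi_{t,0})^2-V_t^2=(P-M_t)(P-M_t+2V_t)$$

lie in a fixed linear space of dimension at most $D=3(2k+1)^d$.

Along a chain, $W_t(x_t)\ge\Gamma^2\ge\epsilon\Gamma/2$, while $|W_t(x_s)|\le C_2\eta\Gamma$ for $s<t$ and a constant $C_2\ge1$. Choose $\eta=\epsilon/(12C_2D)$. Condition (4) holds because the error in Lemma 1 decays faster than every power of $T$.

The function $v=W_t/(C_2\eta\Gamma)$ is at least $6D$ at $x_t$ and at most $1$ in absolute value at earlier points. Lemma 5, with $\theta=5D$ and $A\le T^C$, gives $L\lesssim D\log T$. Lemma 4 then yields

$$\mathbb E R_T\le\tilde O\big(T\epsilon+\epsilon^{-3}\big)=\tilde O\big(T^{3/4}\big).\qquad■$$
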